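# OPTIMAL ITERATION COMPLEXITY OF ZEROTH-ORDER OPTIMIZATION WITH UNDER-DETERMINED DESIGN SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A derivative-free solver in $\mathbb R^d$ can evaluate $2d+1$ design points per iteration and fit a diagonal Hessian, or about $d^2/2$ points and fit a full one. We determine what the sizes in between can achieve, for all randomized methods and with unlimited replications. On quadratics with condition number $\kappa$, the optimal number of iterations with $m$ points each is $\min\{\sqrt\kappa,d^2/m\}$ up to logarithmic factors, in every dimension. On high-dimensional nonconvex functions with Lipschitz gradient and Hessian, it is $\Theta(\epsilon^{-7/4})$ for every $m$ from $2d+1$ to $d^{2-\alpha}$, where $\alpha>0$ is fixed, whereas full designs give $\mathcal O(\epsilon^{-3/2})$. In the worst case, the coordinate design is therefore essentially optimal until nearly a whole Hessian is affordable.

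## 1 INTRODUCTION

We study the problem

$$\min_{x\in\mathbb R^d}\ \{f(x):=\mathbb E[F(x,\xi)]\},\tag{1}$$

in which $f$ is smooth, $f^*:=\inf f$ is finite, and a simulation returns values of $F$ but no derivatives.

Model-based solvers such as ASTRO-DF (Shashaani et al. 2018) repeatedly simulate a set of design points and fit a quadratic, which has $(d+1)(d+2)/2$ coefficients. Ha, Shashaani, and Tran-Dinh (2021) cut the design to the $2d+1$ points $x$ and $x\pm he_i$, and reported that the saving outweighs the poorer model. NEWUOA (Powell 2006) accepts every intermediate size. Later analyses of ASTRO-DF bound its sampling effort (Ha et al. 2024; Dzahini et al. 2026). We ask what is lost with a small design, and whether a somewhat larger one recovers it. The points of one design can be simulated concurrently, so we measure the loss in iterations.

Existing lower bounds do not settle this question. On quadratics, about $\sqrt\kappa$ gradient queries are necessary (Braverman et al. 2020; Dereziński et al. 2026), and batches of far fewer than $d$ gradients do not help (Novoselov et al. 2026). These results do not cover $m\ge d$ design points, because the gradients at that many points can reveal the whole Hessian. Lower bounds for exact function values (Kerger 2026; Dorn et al. 2026) count all evaluations together. On quadratics, such a count says nothing about iterations once $m$ exceeds roughly $d\sqrt\kappa$. The closest result on rounds that we know is by Kacham and Woodruff (2023): low-rank recovery with $m$ linear measurements per round takes $\Omega(\log(d^2/m)/\log\log d)$ rounds.

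For nonconvex functions with Lipschitz Hessian, Zhou (2026) proves that deterministic first-order methods need $\Omega(\epsilon^{-7/4})$ queries; see Zhang et al. (2026) for randomized methods. With polynomially many queries per round, the known bound is $\Omega(\epsilon^{-3/2})$ (Zhou et al. 2025).

This paper proves two main results. Theorem 4 shows that a method for quadratics must use nearly $d^2$ points in total or nearly $\min\{\sqrt\kappa,d\}$ iterations. This gives the whole trade-off between the two classical design sizes, up to logarithms (Corollary 5). Theorem 8 shows that the optimal nonconvex exponent stays at $7/4$ until the design size is almost quadratic in $d$.

The first proof uses the Wishart instance of Braverman et al. (2020) and the stochastic localization of Eldan (2013). Its new ingredients are a reverse Jensen inequality for the posterior of the Hessian and a potential function that changes little in one iteration, however the points are placed. The second proof combines gated chains of the kind used by Carmon et al. (2020) and Zhou (2026) with a continuous version of pointer chasing (Nisan and Wigderson 1993).

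### 1.1 Methods with $m$ Design Points per Iteration

In each iteration, a method selects finitely many points anywhere in $\mathbb R^d$, as a measurable function of its random seed and all earlier observations. It then observes $f$ at these points. After the last iteration it returns a point $X$. Memory and computation are unrestricted. We write $T$, $m$ and $N$ for limits, obeyed on every input, on the number of iterations, points per iteration and points in total. In a trust-region solver, each batch of new points counts as an iteration.

The observations are exact. A method can add noise to exact values by itself. Hence our lower bounds also hold for (1) with any additive noise whose law does not depend on $f$, under any adaptive sampling rule, with or without common random numbers.

### 1.2 Notations and Definitions

Throughout, $d\ge2$, and $c,C$ are positive universal constants that may change between lines. The space $\mathbb S^d$ of symmetric matrices carries the Frobenius inner product, and $\mathbb S^d_{++}$ is its positive definite cone. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and KL denotes relative entropy. A gauge is a finite, nonnegative, convex and positively homogeneous function.

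**Definition 1** (quadratic complexity) Let $\mathcal Q_{d,\kappa}$ be the class of quadratics with $\kappa^{-1}I\preceq\nabla^2f\preceq I$. A point $X$ is $\epsilon$-accurate if $f(X)-f^*\le\epsilon(f(0)-f^*)$. Let $T_{\mathcal Q}(m,\epsilon)$ be the least $T$ for which some method with $m$ points per iteration returns such a point with probability at least $1/2$ on every $f\in\mathcal Q_{d,\kappa}$.

**Definition 2** (nonconvex complexity) Let $\mathcal N_d$ be the class of functions with $f(0)-f^*\le1$ whose gradient and Hessian are 1-Lipschitz. Define $T_{\mathcal N}(m,\epsilon)$ in the same way for this class and the goal $\|\nabla f(X)\|\le\epsilon$.

**Definition 3** (barrier laws) A law on $\mathbb S^d_{++}$ is a barrier law of order $a$ if its density is $\det(W)^ae^{-q(W)}$, where $q$ is a convex polynomial of degree at most two on $\mathbb S^d$ that grows at least linearly on the cone. Such laws are log-concave, and the class is preserved by congruences $W\mapsto S^\top WSS^0$ with $S$ invertible, where $S^0=I$.

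Both lower bounds hide a small Gaussian perturbation inside the objective, a device also used by Kacham and Woodruff (2023). Fix $\nu=d^{-4}$. Let $V$ be a random vector with $\mathbb E\|V-\mathbb EV\|^2\le d$, and let $\Gamma$ be an independent standard Gaussian vector. Suppose that linear functionals of $V+\nu\Gamma$ are observed adaptively.

By Gram–Schmidt, the functionals may be taken orthonormal. Each observation is then $\langle E,V\rangle$, with $\|E\|=1$, plus a centered normal variable of variance $\nu^2$ that is independent of $V$ and the past. The capacity of the Gaussian channel gives

$$\text{mutual information about }V\text{ added by one observation}\ \le\ \tfrac12\log(1+d/\nu^2)\le5\log d.\tag{2}$$

## 2 EFFECTS OF THE DESIGN SIZE ON QUADRATIC OBJECTIVES

We draw the Hessian from a Wishart law. Arbitrary function values destroy the Wishart form of the posterior, but the posterior remains a barrier law. We first bound the moments of all barrier laws, and then use these bounds to limit the progress of one iteration.

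### 2.1 Moments of Barrier Laws

We need the following result, which is Theorem 1.5 of Bizeul and Klartag (2025) combined with the isoperimetric bound of Klartag (2023). Its upper half is due to Eldan and Lehec (2014).

**Theorem 1** Let $Z$ be an isotropic log-concave vector and $G$ a standard Gaussian vector in $\mathbb R^D$, $D\ge2$. Every gauge $p$ satisfies

$$\frac{c}{\log D}\,\mathbb Ep(G)\le\mathbb Ep(Z)\le C\log D\ \mathbb Ep(G).$$

Apply this to $Z$ and $-Z$ after a linear change of variables. For $\Lambda=C\log^2d\ge1$, every centered log-concave $Z$ of dimension between $2$ and $d^2$ then satisfies

$$\mathbb Ep(-Z)\le\Lambda\,\mathbb Ep(Z).\tag{3}$$

Jensen's inequality gives $\mathbb EW^{-1}\succeq(\mathbb EW)^{-1}$. Part (iii) of the next result reverses it.

**Theorem 2** Let $W$ have a barrier law of order $a$, where $401\le a\le d/2$. Put $M=\mathbb EW$ and $H=\mathbb EW^{-1}$. Then:

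(i) $\operatorname{Var}(u^\top W^{-1}v)\le(u^\top Hu)(v^\top Hv)/(a-1)$ for all $u,v$.

(ii) $\mathbb E[(W-M)M^{-1}(W-M)]\preceq C\Lambda M$.

(iii) $H\preceq C\Lambda(d/a)M^{-1}$.

*Proof.* (i) In a direction $E$, the second derivative of the negative log-density is at least $a\|W^{-1/2}EW^{-1/2}\|_F^2$. The derivative of $u^\top W^{-1}v$ has absolute value at most $\|W^{-1/2}u\|\,\|W^{-1/2}v\|\,\|W^{-1/2}EW^{-1/2}\|_F$. The variance inequality of Brascamp and Lieb (1976) therefore gives

$$\operatorname{Var}(u^\top W^{-1}v)\le a^{-1}\,\mathbb E[(u^\top W^{-1}u)(v^\top W^{-1}v)].$$

Taking $v=u$ shows that $\mathbb E(u^\top W^{-1}u)^2\le\frac a{a-1}(u^\top Hu)^2$. Cauchy–Schwarz now proves (i).

For the other two parts, we may assume $M=I$ after a congruence.

(ii) The gauge $p=\max\{\lambda_{\max},0\}$ satisfies $p(I-W)\le1$. By (3), $\mathbb E\|W\|\le1+\Lambda$. Under a log-concave law, the $L^2$ norm of a seminorm is at most $C$ times its $L^1$ norm (Borell's lemma). Hence every unit vector $v$ satisfies

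$$\mathbb E\,v^\top(W-I)^2v\le\mathbb E\,v^\top W^2v\le\mathbb E\big[\|W\|\,v^\top Wv\big]\le C\Lambda.$$

(iii) After a rotation, it suffices to bound $\mathbb E\phi$, where $\phi=(W^{-1})_{11}$. Write

$$W=\begin{bmatrix}s&w^\top\\w&B\end{bmatrix},\qquad r=(s,w)\in\mathbb R^d,\qquad\mathbb Er=e_1.$$

Let $W[w']$ be $W$ with $w$ replaced by $w'$. Let $D$ equal $\det^a$ on $\mathbb S^d_{++}$ and zero elsewhere, and define

$$J(r,w')=\int D(W[w'])\,e^{-q(W)}\,dB.$$

By Prékopa's theorem, $J$ is jointly log-concave. It is even in $w'$, and $g(r)=J(r,w)$ is the density of $r$. We use these properties to show that $w'$ can be stretched slightly without losing much mass.

Put $U=\log(\sup g/g)$. This function is convex, and $\mathbb EU(r)\le d$ (Bobkov and Madiman 2011). Jensen's inequality gives $U(e_1)\le d$, so $e_1$ is interior to the convex set $\{U\le2d\}$. Let $p$ be the Minkowski gauge of $\{U\le2d\}-e_1$. If $p(r-e_1)>y>1$, then

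$$2d<U\big(e_1+(r-e_1)/y\big)\le d+U(r)/y.$$

Thus $p(r-e_1)\le1+U(r)/d$ and $\mathbb Ep(r-e_1)\le2$. By (3) and Markov's inequality, the set $\mathcal S=\{r:p(e_1-r)<4\Lambda\}$ has probability at least $1/2$.

Set

$$\tau=\frac1{4\Lambda},\qquad\lambda=\frac1{d+1+\tau d}\in\Big[\frac1{2d},\frac1d\Big],\qquad\zeta=2\lambda\tau\ge\frac1{4\Lambda d}.$$

Let $r_+=e_1+(1+1/d)(r-e_1)$ and $r_-=e_1-\tau(r-e_1)$, with last $d-1$ coordinates $w_+$ and $w_-$. Then

$$(r,(1+\zeta)w)=(1-\lambda)(r_+,w_+)+\lambda(r_-,-w_-).$$

If $r_+\in\mathcal S$, then $p(r_--e_1)<1$, so $g(r_-)\ge e^{-2d}g(r_+)$. Log-concavity and evenness give

$$J(r,(1+\zeta)w)\ge g(r_+)^{1-\lambda}g(r_-)^\lambda\ge e^{-2}g(r_+).$$

Integrating over these $r$ yields

$$\int J(r,(1+\zeta)w)\,dr\ge\tfrac12e^{-2}(1+1/d)^{-d}>0.024.\tag{4}$$

If $W[(1+\zeta)w]$ is positive definite, so is $W$. Since $1/\phi=s-w^\top B^{-1}w$, we then have $s\phi\ge1$ and

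$$\frac{\det W[(1+\zeta)w]}{\det W}=1-(2\zeta+\zeta^2)(s\phi-1)\le e^{-2\zeta(s\phi-1)}.$$

So (4) implies $\mathbb Ee^{-2a\zeta(s\phi-1)}>0.024$, and hence $\Pr\{s\phi\le1+3/(a\zeta)\}>0.02$.

A nonnegative log-concave variable with mean one satisfies $\Pr\{s\le y\}\le y$. Therefore $\phi\le100(1+3/(a\zeta))$ with probability above $0.01$. By (i) and Chebyshev's inequality, $\Pr\{\phi\le\mathbb E\phi/2\}\le4/(a-1)\le0.01$. It follows that $\mathbb E\phi\le200(1+3/(a\zeta))\le C\Lambda d/a$. □

### 2.2 Progress per Iteration

Fix an integer $a$ with $401\le a\le d/2$. Put $n=d+1+2a\le3d$ and $\theta=n/(2a)$. For an $n\times d$ standard Gaussian matrix $G$ and an independent standard Gaussian element $\Gamma$ of $\mathbb S^d$, let

$$W=G^\top G/n,\qquad A=W+\nu\Gamma,\qquad\phi=(W^{-1})_{11},\qquad z=\frac{\sqrt{2a}}{\theta}\,W^{-1}e_1.$$

The density of $W$ is proportional to $\det(W)^ae^{-n\operatorname{tr}W/2}$. Also, $\mathbb EW=I$ and $\mathbb E\|W-I\|_F^2=d(d+1)/n\le d$.

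Regressing the first column of $G$ on the others gives $W^{-1}e_1=\phi\cdot(1,y)$. Here $\phi\sim n/\chi^2_{2a+2}$, and $y$ is an independent symmetric vector whose squared norm is a ratio $\chi^2_{d-1}/\chi^2_{2a+3}$ of independent chi-square variables. Chi-square moments and the standard tail bound for $\|G\|$ give

$$\mathbb E\phi=\theta,\qquad\operatorname{tr}\operatorname{Cov}(z)\ge d-1,\qquad\mathbb E\|z\|^8\le Cd^4,\qquad\mathbb E\|W\|^4\le C.\tag{5}$$

**Theorem 3** There are universal constants $a_0\ge401$ and $c_0,\delta>0$ with the following property. Let $a_0\le a\le d/2$. Suppose that a method observes at most $N$ linear functionals of $A$ in $T\ge1$ iterations, where

$$N\le\frac{c_0d^2}{\log^3d},\qquad T\le\frac{c_0d}{a\log^5d}.$$

Then every estimate $\tilde z$ that it computes satisfies $\Pr\{\|\tilde z-z\|^2>\delta d\}>\delta$.

*Proof.* We may fix the seed of the method.

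*Step 1: continuous observation.* After orthogonalization, iteration $k$ reveals $\Pi_kA$. The $\Pi_k$ are mutually orthogonal projections on $\mathbb S^d$, each determined by the earlier iterations. Replace this observation by the path

$$Y_k(t')=\Pi_k\big(t'W+B_k(t')\big),\qquad0\le t'\le\nu^{-2},$$

where the $B_k$ are independent Brownian motions, and give the method $\nu^2Y_k(\nu^{-2})$. The joint law of $W$ and the method's observations is unchanged.

Concatenating the paths gives a filtration $\mathcal F_t$ for $0\le t\le t_*=T\nu^{-2}$. Each path multiplies the density of $W$ by $\exp(\langle Y_k(t'),W\rangle-t'\|\Pi_kW\|_F^2/2)$. Thus every posterior is a barrier law of order $a$.

Let $M$, $H$ and $\hat z$ be the posterior means of $W$, $W^{-1}$ and $z$, and let $\Sigma$ be the posterior covariance of $z$. During iteration $k$, let $(E_j)$ be an orthonormal basis of the range of $\Pi_k$. For square-integrable $\psi$, the filtering equation (Liptser and Shiryaev 2001, Chapter 8) reads

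$$d\,\mathbb E[\psi(W)\mid\mathcal F_t]=\sum_j\operatorname{Cov}\big(\psi(W),\langle E_j,W\rangle\mid\mathcal F_t\big)\,d\beta_j,$$

with independent Brownian motions $\beta_j$. We can therefore write

$$dM=\sum_jP_j\,d\beta_j,\qquad d\hat z=\sum_jv_j\,d\beta_j,\qquad d\Sigma=\sum_jQ_j\,d\beta_j-\sum_jv_jv_j^\top dt,$$

where $P_j$ and $Q_j$ are symmetric.

*Step 2: the two budgets.* Let $\rho_t=\|\operatorname{Cov}(\Pi_kW\mid\mathcal F_t)\|$. At time $t'$ within iteration $k$, the posterior of $\Pi_kW$ is $t'$-strongly log-concave, so $\rho_t\le1/t'$. Also $\mathbb E\rho_t\le\mathbb E\|W-I\|_F^2\le d$. Therefore

$$\mathbb E\int_0^{t_*}\rho_t\,dt\le T(1+9\log d).\tag{6}$$

This bound does not depend on the number of functionals observed in an iteration.

Next, hold $M$ fixed and let $\psi(W)=\frac n2\langle I-M^{-1},W\rangle$. The prior mean of $e^\psi$ is $\det(M)^{n/2}$. The variational formula for relative entropy gives

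$$\mathrm{KL}(\text{posterior}\,\|\,\text{prior})\ge\tfrac n2(\operatorname{tr}M-d-\log\det M).$$

The final posterior depends only on the endpoints of the paths, so by (2) its expected relative entropy is at most $5N\log d$. Since $M$ is a martingale with mean $I$ and $-\log\det$ is convex, at every stopping time we have

$$\mathbb E[-\log\det M]\le10N(\log d)/d.\tag{7}$$

*Step 3: the potential.* Let $\sigma$ be the first time at which $H_{11}\ge2\theta$, or $t_*$ if there is none. Theorem 2(i) and Doob's inequality give $\Pr\{\sigma<t_*\}\le1/(a-1)$. For a suitable $R=C\Lambda\ge1$, the following hold up to time $\sigma$:

$$\Sigma\preceq RM^{-1},\qquad\hat z^\top M\hat z\le Ra,\qquad\mathbb E[(W-M)M^{-1}(W-M)\mid\mathcal F_t]\preceq RM.\tag{8}$$

Indeed, Theorem 2(i) gives $\Sigma\preceq(C/\theta)H$, and part (iii) gives $H\preceq C\Lambda\theta M^{-1}$. The latter also implies $HMH\preceq C\Lambda\theta H$, which proves the second bound. The third is part (ii).

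Define

$$\Phi=\operatorname{tr}(M\Sigma)+R^{-1}\operatorname{tr}\big((M\Sigma)^2\big)+6\hat z^\top M\hat z-14R\log\det M.$$

A fixed change of coordinates $(M,\Sigma,\hat z)\mapsto(S^\top MS,\,S^{-1}\Sigma S^{-\top},\,S^{-1}\hat z)$ changes $\Phi$ only by a constant. We may thus compute its drift in coordinates where the current $M$ is $I$, so that $0\preceq\Sigma\preceq RI$.

By Itô's formula, index $j$ contributes the coefficient of $h^2$ in $\Phi(I+hP,\ \Sigma+hQ-h^2vv^\top,\ \hat z+hv)$, where $(P,Q,v)=(P_j,Q_j,v_j)$. The first two terms of $\Phi$ contribute

$$\begin{aligned}&\operatorname{tr}(PQ)-\|v\|^2+R^{-1}\big[\operatorname{tr}(P\Sigma P\Sigma)+4\operatorname{tr}(P\Sigma Q)+\|Q\|_F^2-2v^\top\Sigma v\big]\\&\qquad\ge R^{-1}\|Q\|_F^2-5\|P\|_F\|Q\|_F-3\|v\|^2\ \ge\ -7R\|P\|_F^2-3\|v\|^2.\end{aligned}$$

The third contributes $6\|v\|^2+12v^\top P\hat z\ge3\|v\|^2-12\|P\hat z\|^2$. The fourth contributes $7R\|P\|_F^2$. In the original coordinates, the drift is therefore at least $-12\sum_j\|M^{-1/2}P_j\hat z\|^2$.

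Under the posterior, every scalar $\psi$ satisfies $\sum_j\operatorname{Cov}(\psi,\langle E_j,W\rangle)^2\le\rho_t\operatorname{Var}\psi$. Apply this to the coordinates of $M^{-1/2}W\hat z$ and use (8):

$$\sum_j\|M^{-1/2}P_j\hat z\|^2\le\rho_t\,\mathbb E\big[\|M^{-1/2}(W-M)\hat z\|^2\mid\mathcal F_t\big]\le R^2a\,\rho_t.$$

*Step 4: the remaining uncertainty.* By (5), $\Phi_0\ge d-1$. Up to time $\sigma$, the first three terms of $\Phi$ are bounded, and their sum is at most $2\operatorname{tr}(M\Sigma)+6Ra$. Localization, bounded convergence, (6) and (7) give

$$2\,\mathbb E\operatorname{tr}(M\Sigma)_\sigma\ge d-1-6Ra-\frac{140RN\log d}{d}-12R^2aT(1+9\log d)\ge\frac d2,\tag{9}$$

provided that $c_0$ is small enough.

Suppose now that $\Pr\{\|\tilde z-z\|^2>\delta d\}\le\delta$. Let $z'$ be a conditionally independent copy of $z$ given $\mathcal F_{t_*}$. Then $\|z-z'\|^2\le4\delta d$ outside an event of probability at most $2\delta$. By Jensen's and Hölder's inequalities and (5),

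$$\mathbb E\operatorname{tr}(M\Sigma)_{t_*}\le\tfrac12\mathbb E\big[\|M_{t_*}\|\,\|z-z'\|^2\big]\le Cd\sqrt\delta.$$

Similarly, $\operatorname{tr}(M\Sigma)_\sigma\le\|M_\sigma\|\,\mathbb E[\|z\|^2\mid\mathcal F_\sigma]$ has $L^2$ norm at most $Cd$. Its expectation on $\{\sigma<t_*\}$ is thus at most $Cd/\sqrt a$. Altogether, $\mathbb E\operatorname{tr}(M\Sigma)_\sigma\le Cd(\sqrt\delta+a^{-1/2})$. This contradicts (9) when $\delta$ is small and $a_0$ is large. □

### 2.3 Iteration Complexity on Quadratics

A value of a quadratic with known linear part is one linear functional of its Hessian. Theorem 3 therefore yields our first main result.

**Theorem 4** There are universal constants $c,\epsilon_0>0$ such that the following holds for all $d\ge2$ and $\kappa\ge1$. Suppose that a method with $T$ iterations and $N$ design points in total returns an $\epsilon_0$-accurate point with probability at least $1/2$ on every $f\in\mathcal Q_{d,\kappa}$. Then

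$$N\ge\frac{c\,d^2}{\log^3d}\qquad\text{or}\qquad T\ge\frac{c\min\{\sqrt\kappa,d\}}{\log^5d}.$$

*Proof.* We enlarge $a_0$ as needed, which preserves Theorem 3. Put $\vartheta=\min\{\sqrt\kappa,d\}$. No method succeeds without an observation, so $T,N\ge1$. By decreasing $c$, we may then assume $\vartheta\ge4a_0$. Take $a=\lceil a_0d/\vartheta\rceil$. This gives

$$a_0\le a\le d/2,\qquad d/a\ge\vartheta/(2a_0),\qquad\theta\le d,\qquad600\theta^2\le\kappa.$$

Run $\lceil\log_2(2/\delta)\rceil$ independent copies of the method concurrently. Use one more iteration to evaluate their outputs and keep the best. The new method uses at most $2T$ iterations and $CN$ points. It fails with probability at most $\delta/2$ on each member of $\mathcal Q_{d,\kappa}$.

Apply it to $f(x)=\frac1{10}(\frac12x^\top Ax-e_1^\top x)$, and consider the event

$$\mathcal E=\Big\{\tfrac1{30}\theta^{-2}I\preceq W\preceq9I,\quad\phi\le2\theta,\quad\nu\|\Gamma\|\le d^{-5/2}\Big\}.$$

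The lower bound on $W$ fails with probability at most $2^{-2a}$ (Halko et al. 2011, Proposition 10.4). The upper bound fails with probability at most $e^{-n/2}$. The other two conditions fail with probabilities at most $1/(a-1)$ and $1/d$. Thus $\Pr\{\mathcal E\}\ge1-\delta/2$ for large $a_0$.

On $\mathcal E$ we have $W/2\preceq A\preceq10I$, so $f\in\mathcal Q_{d,\kappa}$. An $\epsilon_0$-accurate output satisfies

$$\|X-A^{-1}e_1\|^2\le\epsilon_0\|A^{-1}\|\,e_1^\top A^{-1}e_1\le240\epsilon_0\theta^3.$$

Moreover, $\|W^{-1}e_1\|^2\le\|W^{-1}\|\phi\le60\theta^3$, and

$$\|A^{-1}e_1-W^{-1}e_1\|\le\|A^{-1}\|\,\nu\|\Gamma\|\,\|W^{-1}e_1\|\le60d^{-1/2}\|W^{-1}e_1\|.$$

Since $2a\theta=n\le3d$, the estimate $\tilde z=\sqrt{2a}\,X/\theta$ has $\|\tilde z-z\|^2\le C(\epsilon_0+1/d)d$. This is at most $\delta d$ for small $\epsilon_0$ and large $a_0$.

The estimate is therefore this accurate with probability at least $1-\delta$. Hence the new method must exceed one of the two budgets in Theorem 3, which proves the claim. □

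**Corollary 5** If $2d+1\le m\le(d+1)(d+2)/2$ and $\epsilon\le\epsilon_0$, then

$$\frac c{\log^5d}\min\Big\{\sqrt\kappa,\frac{d^2}m\Big\}\le T_{\mathcal Q}(m,\epsilon)\le C\min\Big\{\sqrt\kappa\log\frac1\epsilon,\frac{d^2}m\Big\}.$$

*Proof.* For the lower bound, apply Theorem 4 with $N=mT$ and note that $d\ge d^2/m$. For the upper bound, central differences give the exact gradient of a quadratic, so Chebyshev iteration needs $\mathcal O(\sqrt\kappa\log(1/\epsilon))$ coordinate designs. Alternatively, $\lceil(d+1)(d+2)/(2m)\rceil$ iterations determine $f$ completely. □

## 3 EFFECTS OF THE DESIGN SIZE ON NONCONVEX OBJECTIVES

We now build a nonconvex objective from $K$ ill-conditioned quadratic blocks that must be solved in order. A full design can solve each block at once. A subquadratic design has to traverse it step by step.

### 3.1 The Hard Instance

Let $K,\ell\ge1$ and $b\ge3$ be integers with $3K\ell b\le d$. Split the first $3K\ell b$ coordinates into blocks $x_k=(x_{k,1},\dots,x_{k,3\ell})$ with $x_{k,j}\in\mathbb R^b$. The objective ignores the other coordinates.

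For $k\le K$, draw a uniform unit vector $u_{k,1}\in\mathbb R^b$. For $2\le j\le3\ell$, draw a Haar matrix $U_{k,j}\in SO(b)$ and a $b\times b$ standard Gaussian matrix $\Gamma_{k,j}$. All draws are independent. Put $u_{k,j}=U_{k,j}u_{k,j-1}$, and define the unit vectors

$$p_k=\ell^{-1/2}(u_{k,1},\dots,u_{k,\ell},0,\dots,0),\qquad q_k=\ell^{-1/2}(0,\dots,0,u_{k,2\ell+1},\dots,u_{k,3\ell}).$$

Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For a constant $\gamma\in(0,1/2)$, let $g_0\equiv1$ and

$$\begin{aligned}g_k(x)&=q_k^\top x_k-\gamma\sqrt{1+\|x_k\|^2},\\Q_k(x_k)&=\tfrac12\|x_k\|^2+\tfrac{\ell^2}2\sum_{j=2}^{3\ell}\|x_{k,j}-U_{k,j}x_{k,j-1}\|^2,\\S_k(x_k)&=\nu\ell^2\sum_{j=2}^{3\ell}x_{k,j}^\top\Gamma_{k,j}x_{k,j-1}.\end{aligned}$$

The instance is

$$f_0(x)=\sum_{k=1}^K\big(Q_k(x_k)-S_k(x_k)\big)-10^5\sum_{k=1}^K\Psi(g_{k-1}(x))\big(2+\arctan(p_k^\top x_k)\big).\tag{10}$$

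We call the $k$th term of the second sum gate $k$. Let $\mathcal E'$ be the event that $\|\nabla^2S_k\|\le\gamma$ for all $k$. By Markov's inequality, $\sum\|\Gamma_{k,j}\|_F^2\le100d^2$ with probability at least $0.99$. In that case $\|\nabla^2S_k\|\le20\nu\ell^2d\le20/d$. Thus $\Pr\{\mathcal E'\}\ge0.99$ when $d\ge20/\gamma$.

**Theorem 6** There are universal constants $\gamma$ and $C_1$ such that the following hold on $\mathcal E'$.

(i) $f_0(0)-\inf f_0\le C_1K$, the gradient of $f_0$ is $C_1\ell^2$-Lipschitz, and its Hessian is $C_1$-Lipschitz.

(ii) If $\|\nabla f_0(x)\|\le\gamma$, then $g_K(x)\ge1$.

*Proof.* Put $\mathcal H_k=\nabla^2Q_k$, so that $I\preceq\mathcal H_k\preceq(1+4\ell^2)I$. On $\mathcal E'$, the quadratic part of (10) is nonnegative. Each gate and its first three derivatives are bounded by a universal constant, and each block enters at most two gates. This proves (i).

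The subspace of vectors $(y_ju_{k,j})_{j\le3\ell}$ is invariant under $\mathcal H_k$. On it, $\mathcal H_k$ acts as $I+\ell^2\mathcal L$, where $\mathcal L$ is the Laplacian of a path with $3\ell$ vertices. Define $\omega\le1/\ell$ by $2\sinh(\omega/2)=1/\ell$. Solving the three-term recurrence gives, for $i\le j$,

$$\big((I+\ell^2\mathcal L)^{-1}\big)_{ij}=\frac{\cosh((i-\frac12)\omega)\cosh((3\ell-j+\frac12)\omega)}{\ell^2\sinh\omega\,\sinh(3\ell\omega)}\ge\frac1{12\ell}.$$

Hence $q_k^\top\mathcal H_k^{-1}p_k$ and $q_k^\top\mathcal H_k^{-1}q_k$ are both at least $1/12$.

Block $k$ of $\nabla f_0(x)$ equals

$$(\mathcal H_k-\nabla^2S_k)x_k-\alpha p_k-\beta\Big(q_k-\frac{\gamma x_k}{\sqrt{1+\|x_k\|^2}}\Big),\qquad\alpha=\frac{10^5\,\Psi(g_{k-1}(x))}{1+(p_k^\top x_k)^2},$$

where $0\le\beta\le C$. If $\|\nabla f_0(x)\|\le\gamma$, this first gives $\|x_k\|\le C$ and then $\|\mathcal H_kx_k-\alpha p_k-\beta q_k\|\le C\gamma$. These constants do not depend on $\gamma$. For small enough $\gamma$, it follows that

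$$\|x_k\|\le\alpha+\beta+1,\qquad g_k(x)\ge(\alpha+\beta)/12-2.$$

Suppose that $g_{k-1}(x)\ge1$ and $g_k(x)<1$. Then $\alpha+\beta<36$ and $\|x_k\|<37$. But this gives $\alpha\ge10^5/1370>36$, a contradiction. Since $g_0\equiv1$, part (ii) follows by induction. □

### 3.2 Iteration Complexity on Nonconvex Functions

The next result shows that a method cannot find $q_K$ early.

**Theorem 7** Suppose that a method evaluates $f_0$ at no more than $N$ points in at most $K\ell$ iterations. The probability that some design point has $g_K(x)>0$ is at most

$$CK^2\ell^{3/2}\left(\frac{\ell\sqrt{N\log d}}b+\sqrt{\frac{\log(2N)}b}\right).\tag{11}$$

*Proof.* Fix the seed. Call $u_{k,1}$ component $(k,1)$, and for $j\ge2$ call $(U_{k,j},\Gamma_{k,j})$ component $(k,j)$. We run the method in an auxiliary experiment with $K$ phases of $2\ell$ steps each, and keep a record. Step $j$ of phase $k$ has two parts.

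1. If $j>\ell$, the method performs one iteration. For each design point $x$ and every $(k',j')$ with $j'\ge2$, we record $x_{k',j'}^\top(U_{k',j'}+\nu\Gamma_{k',j'})x_{k',j'-1}$. The method is given the value of (10) with gates $k+1,\dots,K$ deleted.
2. Component $(k,j)$ is revealed and added to the record.

At the end of phase $k$, we reveal the rest of block $k$.

The values given to the method are functions of the record, which already determines $p_1,\dots,p_k$ and $q_1,\dots,q_{k-1}$. Call a design point of phase $k$ *premature* if $g_{k'}(x)>0$ for some $k'\ge k$. At all other points the deleted gates vanish. The experiment therefore agrees with the true run until a premature point is selected, and it suffices to bound the probability of such a selection.

Every recorded item is a function of one component and of the earlier record. Hence the components remain conditionally independent, and an item does not change the conditional laws of the other components. In particular, an unrevealed $u_{k,1}$ remains uniform. By (2), the conditional law $\mu$ of an unrevealed $U_{k,j}$ satisfies $\mathbb E\,\mathrm{KL}(\mu\,\|\,\mathrm{Haar})\le5N\log d$.

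For a unit vector $v$, let $\varphi_\mu(v)$ be the 1-Wasserstein distance between the law of $Uv$, with $U\sim\mu$, and the uniform law $\pi$ on the sphere. This is a 1-Lipschitz function of $v$.

Concentration on $SO(b)$ (Meckes 2019, Chapter 5), in its transport form (Bobkov and Götze 1999), couples $U\sim\mu$ to a Haar matrix $U'$ with $\mathbb E\|U-U'\|_F\le C\sqrt{\mathrm{KL}(\mu\,\|\,\mathrm{Haar})/b}$. Also $\int\|(U-U')v\|\,d\pi(v)\le\|U-U'\|_F/\sqrt b$. Therefore

$$\mathbb E\int\varphi_\mu\,d\pi\le\eta:=\frac{C\sqrt{N\log d}}b.$$

Within phase $k$, let $\omega_j$ be the expected 1-Wasserstein distance between $\pi$ and the conditional law of $u_{k,j}$ at the start of step $j$. Then $\omega_1=0$.

Let $\mu$ be the conditional law of $U_{k,j+1}$ at the end of step $j$. All design points of that step are determined at its start. Given the record at that time, $\mu$ thus depends only on component $(k,j+1)$, while $u_{k,j}$ depends only on component $(k,j)$. The two are conditionally independent, and the Lipschitz property gives

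$$\omega_{j+1}=\mathbb E\varphi_\mu(u_{k,j})\le\omega_j+\eta.$$

So $\omega_j\le2\ell\eta$ throughout the phase.

For $j'>2\ell$, the vector $u_{k,j'}$ is a conditionally independent rotation of $u_{k,j}$. Its conditional law at the start of step $j$ therefore obeys the same bound. For $k'>k$, the vector $u_{k',j'}$ is conditionally uniform.

The largest absolute inner product of $u$ with $N$ given vectors of norm at most one is 1-Lipschitz in $u$. Its mean under $\pi$ is at most $C\sqrt{\log(2N)/b}$. Sum over the $\ell$ nonzero parts of $q_{k'}$. For each iteration of phase $k$ and each $k'\ge k$, we obtain

$$\mathbb E\max_x\frac{|q_{k'}^\top x_{k'}|}{\|x_{k'}\|}\le\sqrt\ell\left(2\ell\eta+C\sqrt{\log(2N)/b}\right),$$

where the maximum is over that iteration's design and $0/0=0$. If $g_{k'}(x)>0$, the ratio exceeds $\gamma$. Markov's inequality and a union bound over $K\ell$ iterations and $K$ blocks prove (11). □

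Rescaling the instance gives our second main result.

**Theorem 8** There is a universal $\epsilon_1>0$ such that the following hold for $\epsilon\le\epsilon_1$.

(i) If $2d+1\le m\le\epsilon^{13}d^2/\log d$, then $c\,\epsilon^{-7/4}\le T_{\mathcal N}(m,\epsilon)\le C\epsilon^{-7/4}$.

(ii) If $m\ge(d+1)(d+2)/2$, then $T_{\mathcal N}(m,\epsilon)\le C\epsilon^{-3/2}$.

*Proof.* For the lower bound, set

$$s=\sqrt{C_1\epsilon/\gamma},\qquad\ell=\lfloor s^{-1/2}\rfloor,\qquad K=\lfloor s^{-3}\rfloor,\qquad b=\lfloor d/(3K\ell)\rfloor,$$

and let $f(x)=s^3f_0(x/s)/C_1$. The hypothesis of (i) implies $(\log d)/d\le\epsilon^{13}$. Thus, for small $\epsilon_1$, we have $\ell=\Theta(\epsilon^{-1/4})$, $K=\Theta(\epsilon^{-3/2})$, $b=\Theta(d\epsilon^{7/4})$, $b\ge3$ and $d\ge20/\gamma$.

On $\mathcal E'$, Theorem 6 shows that $f\in\mathcal N_d$ and that $\|\nabla f(x)\|\le\epsilon$ implies $g_K(x/s)\ge1$.

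Take a method with fewer than $K\ell$ iterations, and treat its output as a design point of one more iteration. With $N=K\ell m$, the two terms of (11) are $\mathcal O(\epsilon^{1/4})$ and $\mathcal O(\epsilon^{9/4})$. A method that succeeds on all of $\mathcal N_d$ would have $g_K(X/s)>0$ with probability at least $0.99/2$. This is impossible for small $\epsilon_1$. Hence $T_{\mathcal N}(m,\epsilon)\ge K\ell\ge c\,\epsilon^{-7/4}$.

The upper bounds come from known deterministic algorithms. On $\mathcal N_d$, restarted accelerated gradient descent reaches $\|\nabla f\|<\epsilon$ with $\mathcal O(\epsilon^{-7/4})$ gradients (Li and Lin 2023). Cubic regularization does so with $\mathcal O(\epsilon^{-3/2})$ gradients and Hessians (Nesterov and Polyak 2006).

A coordinate design of radius $h$ approximates the gradient. Adding the points $x+h(e_i+e_j)$, $i<j$, gives $(d+1)(d+2)/2$ points and also approximates the Hessian. Both errors tend to zero with $h$, uniformly over $x$ and $f\in\mathcal N_d$. It remains to show that sufficiently small errors cost no extra oracle calls.

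The set $\{f\in\mathcal N_d:f(0)=0\}$ is a compact metric space under locally uniform convergence of $f$, $\nabla f$ and $\nabla^2f$. We claim that every closed subset $\mathcal A$ that is solvable with $t$ exact calls has a neighborhood that is solvable with $t$ calls of some positive error tolerance. For $t=0$, this holds because $\|\nabla f(X)\|<\epsilon$ is an open condition.

For $t\ge1$, let $O(f)$ be the exact first reply. For each $y\in O(\mathcal A)$, induction gives a neighborhood $V_y$ of $\{f\in\mathcal A:O(f)=y\}$ that is solvable with $t-1$ inexact calls. By compactness, there is $h_y>0$ such that $V_y$ contains every $f$ with $\operatorname{dist}(f,\mathcal A)\le h_y$ and $\|O(f)-y\|\le3h_y$.

Cover $O(\mathcal A)$ by finitely many open balls with centers $y$ and radii $h_y$. Suppose that $f$ is close enough to $\mathcal A$ and that the error is below all these radii. The first reply then lies within $2h_y$ of some center $y$, and every such center has $f\in V_y$. This proves the claim. Applying it to the whole space completes the proof. □

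For fixed $\epsilon\le\epsilon_1$ and $\alpha>0$, part (i) covers all $m$ from $2d+1$ to $d^{2-\alpha}$ once $d$ is large. Its proof bounds the first time that any design point is $\epsilon$-stationary. It therefore also applies to the stopping time used by Ha et al. (2021), with iterations counted as in Section 1.1.

## 4 CONCLUSION

The choice between $2d+1$ and $(d+1)(d+2)/2$ design points is, in the worst case, essentially the only choice. On quadratics, one of these two designs, with the larger spread over several iterations, is optimal up to logarithmic factors for every intermediate budget. On nonconvex functions with Lipschitz Hessian, giving up the full design raises the iteration complexity from $\mathcal O(\epsilon^{-3/2})$ to $\Theta(\epsilon^{-7/4})$ in high dimension. No placement of points, reuse of old evaluations or amount of replication recovers this loss with $d^{2-\alpha}$ points per iteration.

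Two gaps remain. The bounds in Corollary 5 differ by logarithmic factors in $d$ and $1/\epsilon$. Theorem 8 does not describe the transition between $\epsilon^{13}d^2/\log d$ points and the full design, and the exponent $13$ has not been optimized. Our lower bounds also do not rule out gains from intermediate designs when the Hessian is very sparse or has low rank.
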